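# Sharp Reconstruction Bounds for Exactly Trained Flow Matching and Mean Flow Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent flow models of cell fate must reproduce which initial state leads to which outcome. The analysis of LIFT by Yang, Ying, Wang, Zhou and Zhang bounds the mean squared error of this pairing by the training loss. Its flow matching bound has a factor exponential in the Lipschitz constant $L$, and its Mean Flow bound has exponent $2/3$. We determine how far these bounds can be improved for exactly trained decoders, meaning those with zero excess population loss. For flow matching, the optimal dimension-free factor is of order $L^2$. It is of order $L$ in dimension one, and of order $L\min(d,L)$ for Gaussian couplings in $\mathbb R^d$ with nondegenerate interpolants. For Mean Flow with small loss $\eta$ and mean squared displacement at most one, the optimal dimension-free error is of order $\eta\log(1/\eta)$. The examples attaining the dimension-free rates are Gaussian, and their dimension grows. For other decoders, the exponential factor and the exponent $2/3$ need only be applied to the excess loss.

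**Relevance to Life Sciences.** A generator can match the terminal cell population and still send progenitors to the wrong fates. We quantify how small the training loss must be to exclude this. In one example the terminal population is exact, the flow matching loss is of order at most $L^{-2}$, and the average fate-probability error is at least $4\%$.

**Mathematical Content.** The upper bounds compare a flow trajectory with a fresh training segment on each of many short time intervals. For Gaussian couplings, the flow is parallel transport along a polynomial curve of subspaces. Crofton's formula then gives the dependence on dimension, and a rapidly rotating curve gives the lower bounds.

## 1. Introduction

Lineage barcodes carry information about how early cells are paired with their descendants [2]. A model trained on such pairs is useful for fate prediction only if it retains the pairing. Flow matching [3, 4, 5] and Mean Flow [6] are designed to retain the marginals, and their trajectories need not end where the training segments end.

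LIFT [1] addresses this with a latent code and analyzes the reconstruction error $D$ between a training endpoint and its decoded value. It proves

$$
D\le C_L\,\mathcal L_{\rm FM},\quad C_L=\frac{e^{2L}-1}{2L},\qquad\qquad D\le\max\{3\mathcal L_{\rm MF},(3L_T\mathcal L_{\rm MF})^{2/3}\},\tag{1.1}
$$

for the two decoders [1, Theorems 4.1 and 4.2]. Here $L$ and $L_T$ are Lipschitz constants in state and time. Neither the factor nor the exponent can be improved for arbitrary decoders, but the simple examples showing this consist entirely of error that training removes. The losses also have an irreducible part, caused by training segments that meet while carrying the same code. We ask how much reconstruction error this part can produce.

Earlier work addresses related questions. Liu, Gong and Liu [4] show that a rectifiable coupling is preserved when its minimal loss is zero. Hertrich, Chambolle and Delon [7] show that a small loss need not place a coupling near optimal transport. Pham et al. [8] control the straightness of a coupling by that of its trajectories. The Gronwall estimates in [5, 9] and the flow map estimates in [10] compare a learned flow with the exact one, so they concern the excess loss.

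For Mean Flow, Shen et al. [11] identify the exact flow map as the stationary point of the stop-gradient update. The irreducible term in the loss is isolated in [12, 13], and [13] shows that a small averaged residual need not control a fixed destination time. To our knowledge, (1.1) is the best previous estimate of the pairing error from the value of the loss.

We replace the exponential factor by $L^2$ and the exponent $2/3$ by a logarithmic factor, for exactly trained decoders. We then construct couplings showing that neither dimension-free bound can be improved. The upper bounds use the fact that a trained flow has the training marginals at every time, so the comparison with a straight segment can be restarted before errors grow exponentially. The lower bounds show that the errors from successive restarts can all point in the same direction.

Section 2 defines the losses. Section 3 states the upper bounds, Section 4 the lower bounds, and Section 5 the remaining questions. The appendices contain the proofs.

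## 2. Problem Formulation and the Excess Loss

### 2.1. Decoders and reconstruction error

Let $(X,Y)\sim\pi$ be a training pair in $\mathbb R^d\times\mathbb R^d$ with finite second moments. Let $Z\in\mathbb R^{d_z}$ be its code under an arbitrary fixed encoder. Put

$$
V=Y-X,\qquad X_t=X+tV,\qquad D=\|Y-F(X,Z)\|^2,
$$

where $F$ is the endpoint map of the decoder. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random vector. The letter $c$ denotes positive universal constants that may change between occurrences.

A *flow matching decoder* is a Borel field $v(x,z,t)$ that is $L$-Lipschitz in $x$, with $L\ge1$ and $v(0,z,\cdot)$ integrable. The map $F$ is its flow from time $0$ to time $1$, and

$$
\mathcal L_{\rm FM}=\int_0^1\|v(X_t,Z,t)-V\|^2dt.
$$

A *Mean Flow decoder* is a Borel function $u(x,z;r,t)$ that is $C^1$ in $(x,r,t)$ for $0\le r\le t\le1$. Set $G_{r,t}(x,z)=x+(t-r)u(x,z;r,t)$ and $F=G_{0,1}$. Its residual and loss are

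$$
\mathscr R_{r,t}(x,z,w)=u-w-(t-r)(\partial_ru+D_xu\,w),\qquad
\mathcal L_{\rm MF}=\int_0^1\frac1t\int_0^t\|\mathscr R_{r,t}(X_r,Z,V)\|^2dr\,dt.
$$

Let $L_T\in[0,\infty]$ be the Lipschitz constant of $t\mapsto u(X,Z;0,t)$ in $L^2$. All losses are assumed finite.

### 2.2. Exactly trained decoders

Let $v^*(x,z,t)=\mathbb E[V\mid X_t=x,Z=z]$. The *excess losses* $\varepsilon_{\rm FM}$ and $\varepsilon_{\rm MF}$ are obtained from $\mathcal L_{\rm FM}$ and $\mathcal L_{\rm MF}$ by replacing $V$ with $v^*$, evaluated at the same state, code and time. Both residuals are affine in $V$, so Jensen's inequality bounds each excess loss by the corresponding loss.

We call a decoder *exactly trained* if its excess loss is zero. For flow matching, this means that it minimizes the loss over all fields. For Mean Flow, it means that the expected stop-gradient update vanishes for every perturbation of $u$; see [11].

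A coupling is *regular Gaussian* if $(X,Y)$ is Gaussian and $X_t$ has invertible covariance for every $t\in[0,1]$. For these couplings we take $Z$ independent of $(X,Y)$. The field $v^*$ is then smooth and affine in $x$. It is an exactly trained flow matching decoder, and its average velocity is an exactly trained Mean Flow decoder.

## 3. Error Analysis of Trained Decoders

### 3.1. Flow matching

**Theorem 3.1 (Polynomial reconstruction control).** *Every flow matching decoder satisfies*

$$
\sqrt D\le22L\sqrt{\mathcal L_{\rm FM}}+\sqrt{C_L\,\varepsilon_{\rm FM}}.\tag{3.1}
$$

*An exactly trained decoder therefore has $D\le484L^2\mathcal L_{\rm FM}$. It also satisfies:*

1. *$D\le32L\,\mathcal L_{\rm FM}$ if $d=1$;*
2. *$D\le cL\min(d,L)\,\mathcal L_{\rm FM}$ if the coupling is regular Gaussian.*

Inequality (3.1) requires no regularity of $v^*$. Its last term is necessary: for $X=Y=0$ and $v=Lx+e^{L(1-t)}$, we have $\mathcal L_{\rm FM}=\varepsilon_{\rm FM}=C_L$ and $D=C_L\varepsilon_{\rm FM}$.

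### 3.2. Mean Flow

**Theorem 3.2 (Nearly linear reconstruction control).** *Every Mean Flow decoder with $L_T<\infty$ satisfies*

$$
D\le c\,\mathcal L_{\rm MF}\log\Big(e+\frac{\|V\|^2}{\mathcal L_{\rm MF}}\Big)+c\big((L_T+\|V\|)\,\varepsilon_{\rm MF}\big)^{2/3},\tag{3.2}
$$

*where the first term is zero if $\mathcal L_{\rm MF}=0$. For an exactly trained decoder, the first term alone bounds $D$, with no assumption on $L_T$. If also $d=1$, then $D\le8\mathcal L_{\rm MF}$.*

The example in [1] that attains the exponent $2/3$ has $X=Y=0$, so its whole loss is excess loss. Theorems 3.1 and 3.2 can be substituted for (1.1) in the total conditional error bound [1, Theorem 4.3].

## 4. Lower Bounds from Gaussian Couplings

### 4.1. Sharpness of the reconstruction bounds

**Theorem 4.1 (Flow matching).** *For every $d\ge1$ and $L\ge6$, there is a centered regular Gaussian coupling in $\mathbb R^d$ with $\|V\|\le1$ whose exactly trained field $v^*$ is $L$-Lipschitz and satisfies*

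$$
\mathcal L_{\rm FM}\le\frac{85}{L\min(d,L)},\qquad D\ge\frac1{96}.
$$

Thus all three factors in Theorem 3.1 have the optimal order. The error here is a fixed fraction of the mean squared displacement. In dimension $d\ge L$, a flow matching loss of order $L^{-2}$ is therefore the threshold for guaranteeing that the pairing is retained.

**Theorem 4.2 (Mean Flow).** *For every sufficiently small $\eta>0$, there is a regular Gaussian coupling, in a dimension depending on $\eta$, with an exactly trained Mean Flow decoder such that*

$$
\|V\|\le1,\qquad L_T\le1,\qquad\mathcal L_{\rm MF}\le\eta,\qquad D\ge c\,\eta\log(1/\eta).
$$

In both examples, the position $X_t$ determines the training segment up to one Gaussian coordinate. This hidden direction rotates with time. It is arranged so that the flow accelerates steadily in one coordinate, although every training segment is straight.

### 4.2. Consequences for fate prediction

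LIFT generates from a conditional prior $p(\cdot\mid x)$. Its objective adds two penalties to $C$ times the decoder loss, namely $\mathcal R_{\rm KL}+\beta\mathcal R_0$. These are the mean KL divergences of the encoder from $p(\cdot\mid X)$ and from $\mathcal N(0,I)$. Its conditional error $\mathcal E_\star^2$ is the mean of the squared $W_2$ distance between the true and generated laws of $Y$ given $X$.

**Corollary 4.3.** *Take the coupling constructed for Theorem 4.1 or 4.2 as both the true and the training coupling. Let the encoder and prior be $\mathcal N(0,I)$. Then both penalties vanish, the generated terminal population is exact, and $\mathcal E_\star^2=D$. For the coupling of Theorem 4.1, moreover:*

1. *the mean absolute error in the probability of the fate $\{y^1>0\}$ is at least $1/25$;*
2. *if $L\min(d,L)\ge170\,C/\beta$, this model globally minimizes $C\mathcal L_{\rm FM}+\mathcal R_{\rm KL}+\beta\mathcal R_0$ over all encoders, priors and fields.*

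The lower bounds thus carry over to the conditional error. Under the last condition, the flow matching example is optimal even when the encoder is trained as well.

## 5. Discussion and Conclusion

The two parts of a training loss affect reconstruction very differently. Excess loss can be amplified exponentially by flow matching, and can enter the Mean Flow error with exponent $2/3$. Irreducible loss costs only a factor $L^2$ or a logarithm, and Gaussian couplings attain both.

The results concern population losses and do not show that an optimizer reaches zero excess. The examples are highly anisotropic and are not proposed as models of real data.

Two questions about fixed dimension remain open. For general couplings in a fixed $d\ge2$, including the planar embeddings used in [1], we only locate the flow matching factor between the orders $L\min(d,L)$ and $L^2$. We also do not know whether the Mean Flow logarithm can occur in a fixed $d\ge2$.

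## Appendix A. Proofs of the Upper Bounds

### A.1. Restarting the comparison

We use the superposition principle [14, Theorem 8.2.1]. Suppose a narrowly continuous family of probability measures $\rho_t$ solves $\partial_t\rho+\nabla\cdot(b\rho)=0$, with $b$ Borel and $\iint|b|^2d\rho_tdt<\infty$. Then there is a random absolutely continuous integral curve of $b$ whose law at each time $t$ is $\rho_t$.

Apply this to the laws of $(X_t,Z)$ and the field $(v^*,0)$. We obtain a pair $(W,Z)$ with

$$
\dot W_t=v^*(W_t,Z,t)\ \text{ for a.e. }t,\qquad (W_t,Z)\overset{\rm law}=(X_t,Z)\ \text{ for all }t.
$$

In particular, $\|W_t-W_s\|\le|t-s|\,\|V\|$.

For any time $a$, the gluing lemma lets us realize $(W,Z)$ together with a copy $(X',Y',Z)$ of the training triple so that $X'_a=W_a$. We call this *gluing at $a$*. An estimate involving only $W$ holds whichever gluing was used to prove it. When gluing at $0$, we omit the primes.

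### A.2. Proof of (3.1)

Put $\ell(t)=\|v(X_t,Z,t)-V\|$. Under any gluing,

$$
\Big|\frac d{dt}(W_t-X_t')\Big|\le L|W_t-X_t'|+|(v^*-v)(W_t,Z,t)|+|v(X_t',Z,t)-V'|.
$$

Each of the last two terms has $L^2$ norm at most $\ell(t)$, because $(W_t,Z)$ has the law of $(X_t,Z)$.

Let $N=\lceil L\rceil$ and $I_j=[(j-1)/N,j/N]$. Define

$$
U_j=N(W_{j/N}-W_{(j-1)/N}),\qquad\lambda_j=N\int_{I_j}\ell(t)\,dt.
$$

Glue at either endpoint of $I_j$ and apply Gronwall's inequality across $I_j$, forward or backward. This gives $\|U_j-V'\|\le2e\lambda_j$. Gluing at $0$ and at $j/N$, respectively, yields

$$
\|U_1-V\|\le2e\lambda_1,\qquad\|U_{j+1}-U_j\|\le2e(\lambda_j+\lambda_{j+1}).\tag{A.1}
$$

Under the gluing at $0$ we have $W_1-Y=N^{-1}\sum_j(U_j-V)$. Hence

$$
\|W_1-Y\|\le\|U_1-V\|+\sum_{j<N}\|U_{j+1}-U_j\|\le4eN\sqrt{\mathcal L_{\rm FM}}\le22L\sqrt{\mathcal L_{\rm FM}}.\tag{A.2}
$$

Finally, the usual Gronwall estimate [1, 5, 9] gives

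$$
|F(X,Z)-W_1|\le\int_0^1e^{L(1-t)}|(v-v^*)(W_t,Z,t)|\,dt.
$$

By Cauchy–Schwarz, $\|F(X,Z)-W_1\|^2\le C_L\varepsilon_{\rm FM}$. This proves (3.1). ∎

### A.3. Proof of (3.2) and of its exactly trained case

As in [1], differentiating $s\mapsto G_{s,t}(\gamma_s,z)$ along an absolutely continuous curve $\gamma$ gives

$$
G_{r,t}(\gamma_r,z)-\gamma_t=\int_r^t\mathscr R_{s,t}(\gamma_s,z,\dot\gamma_s)\,ds.\tag{A.3}
$$

Let $\Gamma(t)=\int_0^t\|\mathscr R_{s,t}(X_s,Z,V)\|^2ds$, so that $\int_0^1\Gamma\le\mathcal L_{\rm MF}$. Glue at $r$ and apply (A.3) to both $W$ and $X'$. The terms involving $G_{r,t}$ cancel. The residual along $W$ has no larger $L^2$ norm than the residual along $X'$, by Jensen's inequality. Therefore

$$
\|W_t-X_t'\|\le2\sqrt{(t-r)\Gamma(t)},\qquad t\ge r.\tag{A.4}
$$

*Step 1: From $Y$ to $W_1$.* For $j\ge1$, let $J_j=[1-2\cdot4^{-j},1-4^{-j}]$ and $a_j^2=\int_{J_j}\Gamma$. Then $\sum_ja_j^2\le\mathcal L_{\rm MF}$. Choose $t_j\in J_j$ with $\Gamma(t_j)\le4^ja_j^2$, and put $t_0=0$.

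Let $S_j$ be the linear extrapolation of $W_{t_j}$ and $W_{t_{j+1}}$ to time $1$. Its two coefficients have absolute value at most $4$, since $(1-t_j)/(t_{j+1}-t_j)\le4$.

Glue at $t_j$. By (A.4), $\|W_{t_i}-X'_{t_i}\|\le12a_i$ for $i=j+1,j+2$. Extrapolation is exact on $X'$, so

$$
\|S_j-Y'\|\le48a_{j+1},\qquad\|S_{j+1}-Y'\|\le48(a_{j+1}+a_{j+2}).
$$

Consequently $\|S_{j+1}-S_j\|\le96(a_{j+1}+a_{j+2})$. Also $\|S_K-W_1\|\le2(1-t_K)\|V\|\le4^{1-K}\|V\|$. Under the gluing at $0$, summation and Cauchy–Schwarz give

$$
\|W_1-Y\|\le c\sqrt{(K+1)\mathcal L_{\rm MF}}+4^{1-K}\|V\|\qquad(K\ge1).
$$

Taking $K=\lceil\log(e+\|V\|^2/\mathcal L_{\rm MF})\rceil$ gives the first term of (3.2). If the loss is zero, let $K\to\infty$.

*Step 2: From $W_1$ to the decoder.* Put $f(t)=u(X,Z;0,t)-(W_t-X)/t$, so that $f(1)=F(X,Z)-W_1$. Applying (A.3) to $W$ gives $\int_0^1\|f(t)\|^2dt\le\varepsilon_{\rm MF}$. On $[1/2,1]$, the map $f$ is Lipschitz in $L^2$ with constant $\Lambda=L_T+4\|V\|$. For $0<h\le1/2$, averaging over $[1-h,1]$ yields

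$$
\|f(1)\|\le\sqrt{\varepsilon_{\rm MF}/h}+\Lambda h.
$$

Optimizing $h$ gives $\|f(1)\|^2\le c\,\varepsilon_{\rm MF}+c(\Lambda\varepsilon_{\rm MF})^{2/3}$. Since $\varepsilon_{\rm MF}\le\mathcal L_{\rm MF}$, this proves (3.2).

If $\varepsilon_{\rm MF}=0$, then (A.3), Fubini's theorem and continuity show that almost surely

$$
W_t=G_{r,t}(W_r,Z)\quad\text{for all }r\le t.\tag{A.5}
$$

In this case $f(1)=0$ regardless of $L_T$. ∎

### A.4. Proof of the one-dimensional bounds

Condition on $Z=z$ and suppress it. For either exactly trained decoder, $F(X)=W_1$ has the law of $Y$. The map $F$ is also nondecreasing on a set of full measure. Indeed, trajectories that meet coincide afterwards, by ODE uniqueness or by (A.5).

Suppose a function $h\ge0$ satisfies

$$
y-y'\le h(x,y)+h(x',y')\quad\text{whenever }x\le x'.\tag{A.6}
$$

Then $T(x)=\sup\{y_0-h(x_0,y_0):x_0\le x,\ y_0\in\mathbb R\}$ is nondecreasing, and $|T(X)-Y|\le h(X,Y)$. Monotone couplings on the line are $W_2$-optimal, so $\|T(X)-F(X)\|\le\|T(X)-Y\|$. Hence $D\le4\|h(X,Y)\|^2$.

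To verify (A.6), take $x\le x'$ and $y>y'$. The two segments meet at a time $\tau\in[0,1)$. Their velocities differ by some $\Delta>0$, and $y-y'=\Delta(1-\tau)$.

*Flow matching.* Let $R(x,y)$ be the time integral of the squared residual along one segment, and write $R,R'$ for its values on the two segments. The two residuals differ by at least $\Delta(1-L|t-\tau|)$. This is at least $\Delta/2$ on a subinterval of $[0,1]$ of length $1/(2L)$. Hence $\sqrt R+\sqrt{R'}\ge\Delta/\sqrt{8L}$, and $h=\sqrt{8LR}$ satisfies (A.6).

*Mean Flow.* Let $\Gamma_{x,y}(t)=\int_0^t|\mathscr R_{s,t}|^2ds$ along one segment, and put $R=\int_0^1\Gamma_{x,y}$. Applying (A.3) to both segments from time $\tau$ gives

$$
\Delta\sqrt{t-\tau}\le\sqrt{\Gamma_{x,y}(t)}+\sqrt{\Gamma_{x',y'}(t)}.
$$

Taking norms in $L^2(\tau,1)$ shows that $h=\sqrt{2R}$ satisfies (A.6).

In both cases the mean of $R$ is at most the loss. Integrating over $z$ gives the constants $32L$ and $8$. ∎

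### A.5. Proof of the Gaussian bound

Subtracting the means changes neither $D$ nor the loss. We may therefore write $X_t=M_t\xi$, where $\xi$ is standard Gaussian and $M_t=M+tB$ has rank $d$. Let $E_t$ be the row space of $M_t$ and $P_t$ the orthogonal projection onto it. Then

$$
v^*(x,t)=A_tx,\qquad A_t=BM_t^+,\qquad V-A_tX_t=B(I-P_t)\xi,
$$

where $M_t^+$ is the pseudoinverse.

Call a curve $\zeta_t\in E_t$ *parallel* if $\dot\zeta_t\perp E_t$. This is Kato's transport [15]. Differentiating $P_t\zeta_t=\zeta_t$ shows that parallel curves solve $\dot\zeta=\dot P\zeta$. Conversely, $P\dot PP=0$ implies that solutions starting in $E_r$ are parallel. The transport from $E_r$ to $E_t$ is an isometry.

Since $M_t\dot\zeta_t=0$ and $M_t^+M_t=P_t$, the integral curves of $v^*$ are

$$
W_t=M_t\zeta_t,\qquad\dot W_t=B\zeta_t,\qquad\ddot W_t=B\dot\zeta_t.\tag{A.7}
$$

The trajectory from $X$ has $\zeta_0=P_0\xi$, so $\zeta_t$ is standard Gaussian on $E_t$. With $\sigma(t)$ the Frobenius norm of $\dot P_tP_t$, it follows that $\|\ddot W_t\|\le\ell(t)\sigma(t)$.

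The exterior product of the rows of $M_t$ is a nonvanishing vector polynomial of degree at most $d$. Its normalization is, up to sign, the exterior product of a parallel orthonormal frame, so it moves with speed $\sigma(t)$. By Crofton's formula [16], the length of a spherical curve is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. Therefore

$$
\int_0^1\sigma(t)\,dt\le\pi d.
$$

This way of bounding a length by a degree is familiar from the Kreiss matrix theorem [17].

The residual $r_t=V-A_tX_t$ is independent of $X_t$. Differentiation gives $(\ell^2)'=-2\mathbb E\langle r_t,A_tr_t\rangle$, so $|(\ell^2)'|\le2L\ell^2$. In the notation of Section A.2, this implies $\ell\le e^2\lambda_j$ on $I_j\cup I_{j+1}$.

Put $\sigma_j=\int_{I_j\cup I_{j+1}}\sigma$. Integrating the acceleration gives $\|U_{j+1}-U_j\|\le e^2\lambda_j\sigma_j$, while (A.1) gives $\|U_{j+1}-U_j\|\le c\lambda_j$. The geometric mean of these bounds is $c\lambda_j\sqrt{\sigma_j}$. We have $\sum\lambda_j^2\le N\mathcal L_{\rm FM}$ and $\sum\sigma_j\le2\pi d$. The first inequality in (A.2) and Cauchy–Schwarz now give $D\le cLd\,\mathcal L_{\rm FM}$. Together with (3.1), this completes the proof of Theorem 3.1. ∎

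## Appendix B. Proofs of the Lower Bounds

In both constructions, $E_t^\perp$ is spanned by one unit vector $n_t$. With $b_t=Bn_t$,

$$
V-v^*(X_t,t)=\langle\xi,n_t\rangle b_t,\qquad\dot\zeta_t=-\langle\zeta_t,\dot n_t\rangle n_t.\tag{B.1}
$$

Each coordinate of $Y-F(X)$ is a linear functional of $\xi$. Its $L^2$ norm is thus at least its absolute value at any deterministic vector of norm at most one. At a vector $\zeta_0\in E_0$, (A.7) shows that the error equals

$$
M_1(\zeta_0-\zeta_1)=\int_0^1(1-t)\,b_t\langle\zeta_t,\dot n_t\rangle\,dt.\tag{B.2}
$$

### B.1. Proof of Theorem 4.1

*Step 1: The coupling.* Let $m$ be the largest odd integer not exceeding $\min(d,L/6)$, and put $\rho=6m/L\le1$. Note that $m\ge\min(d,L)/18$. We construct the coupling in $\mathbb R^m$. In the remaining coordinates take $Y=X$, standard Gaussian and independent of everything else; these contribute no displacement, loss or error.

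Let $\mathcal T_k$ be the space of real trigonometric polynomials in $\theta$ with frequencies $-k,-k+2,\dots,k$. For odd $j$, define weights

$$
w_j=m^{-2}\quad(|j|<m),\qquad w_{\pm m}=\tfrac12\big(1-(m-1)m^{-2}\big).
$$

They sum to one and are at least $1/(2m^2)$. Give $\mathcal T_m$ the Euclidean norm $|f|^2=\sum_j|\hat f(j)|^2/w_j$. Then

$$
\kappa_\alpha(\theta)=\sum_jw_je^{ij(\theta-\alpha)}
$$

is a unit vector with $\langle f,\kappa_\alpha\rangle=f(\alpha)$.

Let $g_1=1$. Let $g_2,\dots,g_m$ be the functions $\sqrt{2/m}\cos2k\theta$ and $\sqrt{2/m}\sin2k\theta$ for $1\le k\le(m-1)/2$. They satisfy $\sum_ig_i^2\le2$. They are an orthonormal basis of $\mathcal T_{m-1}$ for the norm

$$
|g|_*^2=|\hat g(0)|^2+m\sum_{j\ne0}|\hat g(j)|^2.
$$

With $\xi$ standard Gaussian in $\mathcal T_m$, define

$$
X_t^i=\big\langle\xi,\ (t\cos\theta-\rho\sin\theta)\,g_i\big\rangle,\qquad i=1,\dots,m.
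$$

Write $t=\rho\tan\alpha$. The multiplier becomes $\rho\sin(\alpha-\theta)/\cos\alpha$, so the rows are independent and span $\{f:f(\alpha)=0\}$. The coupling is thus regular, with $n_t=\kappa_\alpha$ and $b_t^i=g_i(\alpha)\cos\alpha$. By (B.1) and Parseval's identity,

$$
\mathcal L_{\rm FM}\le\int_0^12\cos^2\alpha\,dt\le\pi\rho,\qquad\|V\|^2=\sum_i|g_i\cos\theta|^2\le4m^2.\tag{B.3}
$$

*Step 2: The Lipschitz constant.* Identify $\mathbb R^m$ with $(\mathcal T_{m-1},|\cdot|_*)$. Projecting $g\cos\theta$ onto $E_t$ shows that $A_t^\top g=H\cos\alpha/\rho$, where $H\in\mathcal T_{m-1}$ solves

$$
\sin(\alpha-\theta)\,H=f,\qquad f=g\cos\theta-g(\alpha)\cos\alpha\,\kappa_\alpha.
$$

The weights sum to one, so

$$
\sum_j|\hat f(j)|\le2\sum_j|\hat g(j)|\le2\sqrt2\,|g|_*.
$$

Comparing Fourier coefficients gives $|\hat H(j+1)|\le|\hat H(j-1)|+2|\hat f(j)|$. Starting from $\hat H(-m-1)=0$, we find that every coefficient of $H$ is at most $4\sqrt2\,|g|_*$ in modulus. Hence $|H|_*\le4\sqrt2\,m|g|_*$, and the operator norm of $A_t$ is at most $6m/\rho=L$.

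*Step 3: The error.* Define

$$
\psi_\alpha(\theta)=\sum_j\frac{w_j}{j}\sin j(\theta-\alpha).
$$

We have $\psi_\alpha(\alpha)=0$ and $\partial_\alpha\psi_\alpha=-\kappa_\alpha$, so $t\mapsto\psi_{\alpha(t)}$ is parallel. It is also short:

$$
|\psi_\alpha|^2=\sum_j\frac{w_j}{j^2}\le\frac{\pi^2/4+1}{m^2}\le\frac4{m^2}.
$$

Let $\alpha_1=\arctan(1/\rho)$. At $\xi=\psi_0$, the first coordinate of the error is

$$
\langle\psi_0-\psi_{\alpha_1},\cos\theta-\rho\sin\theta\rangle=\int_0^{\alpha_1}(\cos\alpha-\rho\sin\alpha)\,d\alpha=\sqrt{1+\rho^2}-\rho\ge\sqrt2-1.
$$

Therefore

$$
\|Y^1-F^1(X)\|^2\ge(\sqrt2-1)^2m^2/4\ge m^2/24.\tag{B.4}
$$

Now divide $X$ and $Y$ by $2m$, which leaves $A_t$ unchanged. By (B.3) and (B.4), we get $\|V\|\le1$, $D\ge1/96$ and

$$
\mathcal L_{\rm FM}\le\frac{3\pi}{2mL}\le\frac{85}{L\min(d,L)}.\qquad∎
$$

### B.2. Proof of Theorem 4.2

*Step 1: A rotating direction.* Put $h=\eta^{1/4}$ and

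$$
g(t)=\frac1{1+h-t},\qquad\phi=\log g,\qquad K=\int_0^1g=\log(1+1/h).
$$

Then $\dot\phi=g$, $\dot g=g^2$ and $1/2\le g\le1/h$. Consider

$$
q(t)=(\cos\phi,\ \sin\phi,\ h^2g,\ h^2tg),\qquad n_t=\frac{q}{|q|},\qquad b_t^1=\frac g{|q|},\qquad f_t=(-\sin\phi,\cos\phi,0,0).
$$

Let $P_t$ project onto $n_t^\perp$, and let $\zeta$ be parallel with $\zeta_0=P_0f_0$. For small $h$, we claim that on $[0,1]$

$$
\tfrac12g<b^1<2g,\qquad|\dot b^1|<2g^2,\qquad|\dot n|<2g,\qquad\langle\zeta,\dot n\rangle>\tfrac12g.\tag{B.5}
$$

Uniformly in $t$, we have $|q|=1+O(h^2)$, $\frac d{dt}|q|=O(h^2g)$ and $|\dot q|=g(1+O(h^2))$. These give the first three assertions.

For the last, note that $f_t\perp n_t$ and $|P_t\dot f_t|\le\sqrt2h^2g^2$. Since $\zeta-f\perp n$ and $\dot\zeta$ is a multiple of $n$,

$$
|\zeta_t-f_t|\le\int_0^1\sqrt2h^2g^2\le\sqrt2h.
$$

Also $\langle f,\dot n\rangle=-\langle\dot f,n\rangle=g/|q|$. The claim follows.

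*Step 2: Realization by straight segments.* Approximate $\cos\phi$, $\sin\phi$ and $g$ in $C^1$ by polynomials $q_1,q_2,g_1$. Set $q_3=h^2g_1$ and $q_4=h^2tg_1$. The four original components of $q$ are linearly independent, so sufficiently close approximants are too.

Choose $d$ larger than all their degrees. Complete $q_1,\dots,q_4$ to a basis $q_1,\dots,q_{d+1}$ of the polynomials of degree at most $d$, taking the added elements very small in $C^1$. Redefine $q=(q_1,\dots,q_{d+1})$, $n=q/|q|$ and $b^1=g_1/|q|$, and pad $f_0$ with zeros. The inequalities (B.5) are strict, and $\zeta$ depends continuously on $n\in C^1$. They therefore still hold, with the original $g$ in the bounds.

For a polynomial $p$, let $[p]$ be its coordinate vector in this basis, so that $p(t)=\langle[p],q(t)\rangle$. Complete $g_1$ to a basis $g_1,\dots,g_d$ of the polynomials of degree less than $d$. With $\xi$ standard Gaussian in $\mathbb R^{d+1}$, set

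$$
X_t^i=\big\langle\xi,\ [\,s\mapsto(t-s)g_i(s)\,]\big\rangle.
$$

The rows are affine in $t$, independent, and orthogonal to $q(t)$. This is a regular Gaussian coupling with normal $n_t$ and $b_t^i=g_i(t)/|q(t)|$. Moreover $V^1=\xi_3/h^2$, so $\|V^1\|^2=1/\eta$.

Multiplying $g_2,\dots,g_d$ by a small constant rescales the corresponding coordinates of the segments and of the flow. It does not change $n_t$. We choose the constant so that these coordinates add at most $1$ to each of $\|V\|^2$, $\mathcal L_{\rm MF}$ and $\sup_t\|\ddot W_t\|^2$.

*Step 3: Error and loss.* Let the decoder be the average velocity of $v^*$, so that $G_{r,t}$ is its linear flow map. By (B.2) and (B.5),

$$
\sqrt D\ge\frac14\int_0^1(1-t)g^2dt\ge\frac{K-1}4.
$$

The flow map satisfies $\partial_rG_{r,t}(x)+G_{r,t}v^*(x,r)=0$. By (B.1), the residual is $\mathscr R_{r,t}=-\langle\xi,n_r\rangle G_{r,t}b_r$.

Differentiating $M_rn_r=0$ gives $b_r=-M_r\dot n_r$. By (A.7), the trajectory starting from $b_r$ at time $r$ has initial velocity $-\dot b_r$. Its parallel vector has constant norm $|\dot n_r|$. Taylor's formula and (B.5) bound its first coordinate by

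$$
|b_r^1|+(t-r)|\dot b_r^1|+|\dot n_r|\int_r^t(t-s)|b^1_s||\dot n_s|\,ds\le8g(r)\Big(1+\log\frac{g(t)}{g(r)}\Big).
$$

Times $t\le1/2$ contribute a bounded amount to the loss. For $t\ge1/2$, use $1/t\le2$ and substitute $x=g(r)/g(t)$. These times contribute at most

$$
128\int_0^1g(r)\,dr\int_0^1(1-\log x)^2dx=640K.
$$

Thus $\mathcal L_{\rm MF}\le c_1K$ for a universal constant $c_1$.

Finally, $u(X;0,t)=\int_0^1\dot W_{ts}\,ds$ and $\|\ddot W^1_t\|=|b^1_t||\dot n_t|\le4h^{-2}$. It follows that $L_T\le5\eta^{-1/2}$.

Multiply $X$ and $Y$ by $\sqrt{\eta/(c_1K)}$. For small $\eta$, this gives $\|V\|\le1$, $L_T\le1$, $\mathcal L_{\rm MF}\le\eta$ and $D\ge cK\eta$. Since $K\ge\frac14\log(1/\eta)$, the theorem follows. ∎

### B.3. Proof of Corollary 4.3

The generated conditional law is $\delta_{F(x)}$, so $\mathcal E_\star^2=D$. The terminal population is exact because $F(X)=W_1$.

For the first assertion, use the coupling of Section B.1 before rescaling. The variables $Y^1$ and $F^1(X)$ are centered and jointly Gaussian, with common variance $(1+\rho^2)/(2w_1)\le2m^2$. By (B.4), their correlation is at most $1-1/96$. Their signs therefore differ with probability at least $\arccos(1-1/96)/\pi>1/25$. The predicted fate probability is zero or one, so its mean absolute error equals this probability.

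For the second assertion, let $\mathcal L^*$ be the loss in Theorem 4.1 and take any encoder. The variable $N_t=\langle\xi,n_t\rangle$ is standard Gaussian, independent of $X_t$, and determined by $(X,Y)$. A law with mean $\mu$ has KL divergence at least $\mu^2/2$ from $\mathcal N(0,1)$. Writing $I$ for mutual information, we obtain

$$
\|\mathbb E[N_t\mid X_t,Z]\|^2\le2I(N_t;X_t,Z)=2I(N_t;Z\mid X_t)\le2I(X,Y;Z)\le2\mathcal R_0.
$$

By (B.1), every field then has loss at least $(1-2\mathcal R_0)\mathcal L^*$. The full objective is at least $C\mathcal L^*+(\beta-2C\mathcal L^*)\mathcal R_0$. The hypothesis gives $\beta\ge2C\mathcal L^*$, so the value $C\mathcal L^*$ attained by our model is the minimum. ∎

## References

[1] B. Yang, J. Ying, Y. Wang, P. Zhou and L. Zhang, *LIFT: Latent flow matching for probabilistic cell fate dynamics with single cell snapshots*, arXiv:2611.25917, 2026.

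[2] C. Weinreb, A. Rodriguez-Fraticelli, F. D. Camargo and A. M. Klein, *Lineage tracing on transcriptional landscapes links state to fate during differentiation*, Science 367 (2020).

[3] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le, *Flow matching for generative modeling*, ICLR, 2023.

[4] X. Liu, C. Gong and Q. Liu, *Flow straight and fast: Learning to generate and transfer data with rectified flow*, ICLR, 2023.

[5] M. S. Albergo and E. Vanden-Eijnden, *Building normalizing flows with stochastic interpolants*, ICLR, 2023.

[6] Z. Geng, M. Deng, X. Bai, J. Z. Kolter and K. He, *Mean flows for one-step generative modeling*, arXiv:2505.13447, 2025.

[7] J. Hertrich, A. Chambolle and J. Delon, *On the relation between rectified flows and optimal transport*, arXiv:2505.19712, 2025.

[8] T. Pham, S. Roy, A. Rinaldo and P. Sarkar, *Setting things straight: On the straightness and non-straightness of two-step rectified flow*, arXiv:2610.36090, 2026.

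[9] J. Benton, G. Deligiannidis and A. Doucet, *Error bounds for flow matching methods*, Trans. Mach. Learn. Res., 2024.

[10] N. M. Boffi, M. S. Albergo and E. Vanden-Eijnden, *Flow map matching*, arXiv:2406.07507, 2024.

[11] M. W. Shen, M. Goldstein, Z. Wang, A. Puli and R. Ranganath, *How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning*, arXiv:2609.16222, 2026.

[12] J. Lu and Z. Wang, *On variance reduction in learning mean flows*, arXiv:2605.09235, 2026.

[13] *An end-to-end error analysis of MeanFlow for one-step generative modeling*, arXiv:2612.42909.

[14] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[15] T. Kato, *On the adiabatic theorem of quantum mechanics*, J. Phys. Soc. Japan 5 (1950), 435–439.

[16] A. Edelman and E. Kostlan, *How many zeros of a random polynomial are real?*, Bull. Amer. Math. Soc. 32 (1995), 1–37.

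[17] E. Wegert and L. N. Trefethen, *From the Buffon needle problem to the Kreiss matrix theorem*, Amer. Math. Monthly 101 (1994), 132–139.
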